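\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Gd}{\Gamma_{\mathrm{det}}}
\newcommand{\Gp}{\Gamma_{\mathrm{Poi}}}
\newcommand{\Gl}{\Gamma_{\mathrm{lat}}}
\newcommand{\Pb}{\overline{\Psi}}

\begin{document}

\title{Optimal Competitive Ratios for Timely Information Downloads with Non-Linear Age Costs and Time-Varying Downloading Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a mobile device that keeps information items fresh by downloading them when it meets access points. The contact times, the running time, and the downloading costs are arbitrary; the costs at a contact are observed when it occurs. Staleness is charged in continuous time through a known function $f$ of the age of information. This may be any non-decreasing function that is positive at positive ages and tends to zero at age zero. For every such $f$ we characterize the optimal competitive ratio exactly, through an extremal problem for a single item. We do so for deterministic algorithms and for randomized algorithms against an oblivious adversary, both for one item and in the worst case over the number of items. \textit{Index algorithms} achieve every ratio above these four values. The values are finite if and only if $f(2a)/f(a)$ is bounded. Otherwise, no ratio independent of the downloading cost is possible even for one item on an ON/OFF channel. For $f(a)=a^{p-1}$ with $p>1$, the deterministic ratios are $2^p-1$ for one item and $(2^{1/p}-1)^{-p}$ for many. For large integer $p$, randomization lowers the $p$-th root of the latter from about $1.443p$ to about $0.815p$.
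\end{abstract}

\section{Introduction}
A navigation service, a vehicle that tracks its neighbors, and the controller of a remote plant all act on copies of data that lose value as they grow old. The \textit{age of information} \cite{kaul} measures how old a copy is. The resulting loss is often not proportional to the age. For example, the error in predicting a noisy linear system grows polynomially with the age for a chain of integrators, and exponentially for an unstable plant.

Refreshing a copy takes energy, and a moving device cannot tell when its next opportunity will come or how expensive it will be. Tseng and Hsu \cite{tseng} posed this tradeoff as an online problem, with one item, a linear age cost, an arbitrary ON/OFF channel, and a constant downloading cost $c$. They obtained the ratio $e/(e-1)$ in the limit where $c$ grows and the running time stays fixed. They also stated that this ratio carries over to non-linear age costs, gave a bound for variable power that grows with the range of the costs, and proposed multiple downloads as a further problem.

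These extensions lead to a single question. Given the way in which an application suffers from stale data, how much must be lost by not knowing the future of the channel? We answer it with guarantees that are uniform in the running time and in the downloading costs.

\subsection{Contributions}
We let each contact present an arbitrary, observed cost for every set of items. For every age cost function $f$ that is non-decreasing, positive at positive ages, and vanishing in the limit at zero, Theorem~\ref{thm:main} identifies four optimal competitive ratios: deterministic and randomized, for one item and in the worst case over the number of items. In each case the hardest instances have a form that does not depend on $f$. Only their timing has to be optimized.

The randomized case is the difficult one. Under a non-linear cost, the state of an item is a whole age distribution, and we have no explicit potential function. We introduce a \textit{leader--follower experiment}, in which the device can try to download only at the instants at which the offline schedule downloads, and we build an index from its value function. A supermodularity argument (Lemma~\ref{lem:super}) then shows that no other interleaving of the two schedules is worse. It follows that the correlated rounding used in \cite{tseng} suffices for optimality with one item, while rounding independently at each contact suffices in the worst case over the number of items.

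Theorem~\ref{thm:dichotomy} determines which age costs admit a finite ratio. It shows that the extension of \cite{tseng} to all non-linear costs cannot hold uniformly in the running time. Theorem~\ref{thm:power} evaluates the ratios for power costs, in closed form for deterministic algorithms and asymptotically for randomized ones.

For general $f$ our formulas are variational, and we make no claim about the complexity of evaluating the indices. We do not determine the exact ratio for a fixed number $N\ge2$ of items, or for the subclass with a constant downloading cost.

\subsection{Related works}
Non-linear age costs have been studied under stochastic models, e.g., \cite{sun,whittle}, and under a regret criterion \cite{regret}. Scheduling by quadratic age weights was analyzed for stochastic channels in \cite{talak}. For the linear model of \cite{tseng}, Liu et al.\ \cite{liu} gave a non-asymptotic $3$-competitive algorithm. Hsu and Tseng \cite{hsu} allowed adversarial aging and \textit{unobserved} update costs, and found an asymptotic ratio that is linear in the range of the costs. Here the costs are observed and the aging law is fixed, and the range plays no role. Adversarial channels with several users and linear age were studied in \cite{banerjee}, and with observed channels for two or three users in \cite{mandal}.

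Several of our tools have precedents. Our deterministic analysis is close to that of online load balancing \cite{awerbuch,caragiannis}; the constant $(2^{1/p}-1)^{-p}$ is the tight one there for the sum of $p$-th powers of the loads \cite{caragiannis}. Our hard instances for many items adapt the halving adversary of \cite{azar} and the triangular instance of \cite{karp}. Turning the value function of a probabilistic inequality into an algorithm is the idea of the Burkholder method \cite{foster}. Kesselheim et al.\ \cite{kesselheim} derive competitive guarantees for fractional problems from martingale inequalities through the minimax theorem. The lattice argument in Lemma~\ref{lem:super} follows Topkis \cite{topkis}.

\section{System overview} \label{sec:system}
This section specifies the network, the cost of staleness, and the performance criterion.

\subsection{Network model}
A device needs $N$ items during an interval $[0,T]$. It has \textit{contacts} with access points (APs) at times $0\le t_1\le\cdots\le t_n\le T$. Contacts with equal times are presented one after another; Section~\ref{sec:slots} shows that this convenience is inessential. At contact $k$, the device may download a set $S\subseteq\{1,\dots,N\}$ at a cost $c_k(S)\in[0,\infty]$, where $c_k(\emptyset)=0$. An infinite cost marks a set as unavailable. Thus $c_k$ can express fading, power control, bandwidth limits, and the choice among APs that hold different items. For $N=1$ we write $c_k$ for the price of the item. The ON/OFF channel of \cite{tseng} has a contact of price $c$ in each ON slot.

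The \textit{connectivity pattern} $\mathbf{s}$ consists of $T$ and all pairs $(t_k,c_k)$. An \textit{offline} algorithm knows $\mathbf{s}$. An \textit{online} algorithm chooses its $k$-th set $S_k$ after seeing only the first $k$ pairs. If it is randomized, the pattern does not depend on its random choices.

\subsection{Age model}
The age $a_i(t)$ of item $i$ is the time since its last download, with $a_i(0)=0$. The \textit{age cost function} $f:[0,\infty)\to[0,\infty)$ is known to the device. Throughout the paper, $f$ is non-decreasing, $f(a)>0$ for $a>0$, and $f(a)\to0$ as $a\to0$. An interval of length $a$ between two downloads costs
\[
F(a)=\int_0^a f(u)\,du .
\]
The function $F$ is continuous and convex. We call it \textit{doubling} if $\Delta=\sup_{a>0}F(2a)/F(a)$ is finite. This is equivalent to $f(2a)/f(a)$ being bounded, because $F(2a)=2\int_0^af(2u)\,du$, while $2af(2a)\le F(4a)$ and $F(a)\le af(a)$.

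\begin{lemma} \label{lem:doubling}
If $F$ is doubling, then for each $\epsilon\in(0,1]$ there is a constant $K_\epsilon$ such that $F(a+b)\le(1+\epsilon)F(a)+K_\epsilon F(b)$ for all $a,b\ge0$.
\end{lemma}
\begin{proof}
Assume $b>0$. If $b\le\epsilon a/\Delta$, convexity gives $F(a+b)-F(a)\le(b/a)F(2a)\le\epsilon F(a)$. Otherwise $a+b\le(1+\Delta/\epsilon)b$, so $F(a+b)\le\Delta^{\lceil\log_2(1+\Delta/\epsilon)\rceil}F(b)$.
\end{proof}

\subsection{Problem formulation}
Under a schedule $\pi=(S_1,\dots,S_n)$, item $i$ has age cost $G_i(\pi)=\int_0^Tf(a_i(t))\,dt$. The total cost is
\[
J(\mathbf{s},\pi)=\sum_{k=1}^nc_k(S_k)+\sum_{i=1}^NG_i(\pi).
\]
When we look at one item, we describe a schedule by its download indicators $v\in\{0,1\}^n$ and write $G(v)$ for its age cost.

\begin{define}
An online algorithm $\pi$ is \textbf{$\boldsymbol\gamma$-competitive} if $\E J(\mathbf{s},\pi)\le\gamma\min_{\pi'}J(\mathbf{s},\pi')$ for every pattern $\mathbf{s}$. For $N$ items, let $D_N$ and $R_N$ be the infima of such $\gamma$ over deterministic and randomized algorithms, respectively. Let $D_\infty=\sup_ND_N$ and $R_\infty=\sup_NR_N$.
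\end{define}

\section{Single-item formulation} \label{sec:formulation}
We now define the quantities that determine these ratios. They involve neither downloading costs nor a scheduler. They depend on a parameter $\beta\ge1$, which will be the factor by which the offline downloading cost may be multiplied.

\subsection{Chains}
A \textit{chain} is a finite sequence $0=x_0\le x_1\le\cdots\le x_L$. Define
\begin{equation} \label{eq:gd}
\Gd(\beta)=\sup\frac{\sum_{j=1}^L(1+\beta)^{-j}\,\bigl(F(x_j)-F(x_{j-1})\bigr)}{\sum_{j=1}^L(1+\beta)^{-j}\,F(x_j-x_{j-1})},
\end{equation}
where the supremum is over all chains with $x_L>0$. The numerator is a discounted age cost of never downloading. The denominator is that of downloading at every $x_j$.

\subsection{Leader--follower experiment}
We describe a randomized schedule for an item by \textit{efforts} $y_1,y_2,\ldots\ge0$ and a random set $\Pi\subset\mathbb{R}$. The $j$-th effort \textit{succeeds}, and produces a download, if $\Pi$ meets the interval
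\[
[\,y_1+\cdots+y_{j-1},\;y_1+\cdots+y_j\,).
\]
We use two choices of $\Pi$. Both have a shift-invariant law.
\begin{itemize}
\item \textit{Lattice rounding:} $\Pi=U+\mathbb{Z}$, with $U$ uniform on $[0,1)$. Efforts $i,\dots,j$ all fail with probability $(1-y_i-\cdots-y_j)^+$. This is the rounding of \cite{tseng}; see also \cite{buchbinder}.
\item \textit{Poisson rounding:} $\Pi$ is a Poisson process of rate one. The efforts fail independently with probabilities $e^{-y_j}$. With this reading we also allow $y_j=\infty$.
\end{itemize}

Let $Z_1,Z_2,\ldots$ be independent exponential variables of mean one, independent of $\Pi$. A \textit{gap rule} is a finite sequence $\ell=(\ell_1,\dots,\ell_L)$ in which $\ell_j$ is a bounded, non-negative Borel function of $Z_1,\dots,Z_{j-1}$. A \textit{leader} downloads at the times $\tau_j=\ell_1+\cdots+\ell_j$. At time $\tau_j$, a \textit{follower} spends the effort $\beta Z_j$. Thus the leader can react to the follower's past efforts but not to their outcomes.

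Let $A_j$ be the follower's age after its $j$-th effort. Then $A_0=0$, and $A_j$ equals $0$ after a success and $A_{j-1}+\ell_j$ after a failure. The expected age costs of the follower and the leader on $[0,\tau_L]$ are
\begin{align*}
C(\ell)&=\E\sum_{j=1}^L\bigl(F(A_{j-1}+\ell_j)-F(A_{j-1})\bigr),\\
C^*(\ell)&=\E\sum_{j=1}^LF(\ell_j).
\end{align*}
Define $\Gl(\beta)$ and $\Gp(\beta)$ as the supremum of $C(\ell)/C^*(\ell)$ over all gap rules with $C^*(\ell)>0$, under lattice and Poisson rounding respectively.

The following identity plays the role of the virtual queue of \cite{tseng}. Consider any schedule that can download only at the opportunities $\tau_1,\dots,\tau_{L-1}$. By telescoping, its age cost on $[0,\tau_L]$ is
\begin{equation} \label{eq:queue}
\sum_jF(\ell_j)+\sum_{1\le i<j\le L}\mu_{i,j}\,\mathbf{1}\{\text{it skips $\tau_i,\dots,\tau_{j-1}$}\},
\end{equation}
where $\tau_0=0$ and
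\[
\mu_{i,j}=\int_{\tau_{j-1}}^{\tau_j}\bigl(f(t-\tau_{i-1})-f(t-\tau_i)\bigr)\,dt\ge0 .
\]
In particular, $\Gl(\beta)$ is non-increasing in $\beta$.

\subsection{Optimal competitive ratios}
We can now state the main result. Below, $\beta$ ranges over $[1,\infty)$ and $\inf\emptyset=\infty$.

\begin{theorem} \label{thm:main}
For every age cost function $f$ as in Section~\ref{sec:system},
\begin{align*}
D_1&=\inf\{\beta:\Gd(\beta)\le\beta\}, & D_\infty&=\Gd(1),\\
R_1&=\inf\{\beta:\Gl(\beta)\le\beta\}, & R_\infty&=\Gp(1).
\end{align*}
\end{theorem}

The upper bounds are Theorems~\ref{thm:det}, \ref{thm:one} and \ref{thm:many}. The lower bounds are Theorems~\ref{thm:lb-one} and \ref{thm:lb-many}.

\section{Online scheduling algorithm design} \label{sec:design}
Each of our algorithms gives an item an \textit{index}, computed from that item's own history, and weighs the indices against the present downloading costs. Section~\ref{sec:det} treats deterministic scheduling. Sections~\ref{sec:index} and \ref{sec:analysis} construct and analyze the randomized index, and Section~\ref{sec:rand} turns it into algorithms. Section~\ref{sec:lower} shows that the guarantees cannot be improved.

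\subsection{Deterministic algorithm} \label{sec:det}
Fix $\beta$ and suppose that $\rho=\Gd(\beta)$ is finite. The index of age $a$ is
\begin{multline*}
W(a)=\inf\sum_{j=1}^L(1+\beta)^{L-j}\bigl(\rho F(x_j-x_{j-1})\\
-F(x_j)+F(x_{j-1})\bigr),
\end{multline*}
where the infimum is over all chains with $x_L=a$. Then $W(0)=0$, and Eq.~\eqref{eq:gd} gives $W\ge0$. Appending $a+b$ to a chain that ends at $a$ shows that
\begin{equation} \label{eq:W}
F(a+b)+W(a+b)\le F(a)+(1+\beta)W(a)+\rho F(b)
\end{equation}
for all $a,b\ge0$. Alg.~\ref{alg:det} uses this index.

\begin{algorithm}[t]
\ForEach{contact $k$}{
let $a_i$ be the present age of item $i$\;
download a set $S$ that maximizes $\sum_{i\in S}W(a_i)-c_k(S)$\;
}
\caption{Deterministic index algorithm.}
\label{alg:det}
\end{algorithm}

\begin{lemma} \label{lem:det}
Let $d$ and $v$ be two schedules for one item, and let $W_k$ be the index of the age under $d$ just before contact $k$. Then
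\[
G(d)+\sum_kW_kd_k\le\beta\sum_kW_kv_k(1-d_k)+\rho\,G(v).
\]
\end{lemma}
\begin{proof}
Cut $[0,T]$ at the downloads of $d$. Consider one piece, of length $x_L$. Let $x_1\le\cdots\le x_{L-1}$ be the ages under $d$ at the contacts of this piece where only $v$ downloads. Summing Eq.~\eqref{eq:W} along this chain gives
\[
F(x_L)+W(x_L)\le\beta\sum_{j=1}^{L-1}W(x_j)+\rho\sum_{j=1}^LF(x_j-x_{j-1}).
\]
Since $f$ is non-decreasing, the last sum is at most the age cost of $v$ on the piece. Add these inequalities over all pieces, and drop $W(x_L)\ge0$ for the final piece.
\end{proof}

\begin{theorem} \label{thm:det}
With $\beta=1$, Alg.~\ref{alg:det} is $\Gd(1)$-competitive for every $N$. For $N=1$, it is $\beta$-competitive whenever $\Gd(\beta)\le\beta$.
\end{theorem}
\begin{proof}
Let $\pi'=(S'_k)$ be any schedule of finite cost. The choice of $S_k$ gives
\[
c_k(S_k)\le c_k(S'_k)+\sum_{i\in S_k}W(a_i)-\sum_{i\in S'_k}W(a_i).
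\]
Sum over $k$ and apply Lemma~\ref{lem:det} with $\beta=1$ to each item. The total cost is at most $\sum_kc_k(S'_k)+\rho\sum_iG_i(\pi')$.

For $N=1$, we have $c_k\le W_k$ if the algorithm downloads and $W_k\le c_k$ if it does not. By Lemma~\ref{lem:det}, its total cost is at most $\beta\sum_{k:v_k=1}c_k+\rho G(v)$ for every $v$.
\end{proof}

\begin{remark} \label{rem:certificate}
Suppose that some function $W\ge0$ with $W(0)=0$ satisfies Eq.~\eqref{eq:W} for some $\rho$. Then it can be used in Alg.~\ref{alg:det}. Moreover $\Gd(\beta)\le\rho$, as one sees by summing Eq.~\eqref{eq:W} along a chain with weights $(1+\beta)^{-j}$.
\end{remark}

\subsection{Index for randomized scheduling} \label{sec:index}
Fix $\beta$ and one of the two roundings. Suppose that the corresponding constant $\Gamma(\beta)$ is finite, and fix $\rho>\Gamma(\beta)$.

We record the past efforts on an item in a \textit{profile}. This is a non-decreasing function $\alpha:\mathbb{R}\to[0,\infty)$ that takes finitely many values and vanishes on $(-\infty,0]$. The initial profile is zero, and it changes in two ways.
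\begin{itemize}
\item Waiting for a time $b$ adds $b$ to $\alpha(u)$ for every $u>0$. We denote the result by $\alpha+b$.
\item An effort $y$ replaces $\alpha$ by $\alpha^y$, where $\alpha^y(u)=\alpha(u-y)$ and $\alpha^\infty=0$. Note that $\alpha^y\le\alpha$.
\end{itemize}
So $\alpha(u)$ tells how far back in time one must go to collect $u$ units of effort. Let $B>0$ be the distance from $0$ to the last point of $\Pi$ in $(-\infty,0)$. By shift invariance, if the efforts are deterministic, then the age of an item with profile $\alpha$ is distributed as $\alpha(B)$.

Start the leader--follower experiment from $A_0=\alpha(B)$, using the same set $\Pi$ for $B$ and for the new efforts. Let $V(\alpha,\ell)$ be the resulting value of $C(\ell)-\rho C^*(\ell)$. Define
\[
\Psi(\alpha)=\sup_\ell V(\alpha,\ell),\qquad
\Pb(\alpha)=\E\,\Psi\bigl(\alpha^{\beta Z_1}\bigr).
\]
The \textit{index} of the profile $\alpha$ is
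\[
w(\alpha)=\Psi(\alpha)-\Pb(\alpha).
\]
It is the amount by which one random effort lowers the worst future excess cost of the follower.

\subsection{Analysis of the index} \label{sec:analysis}
Our potential function is
\[
H(\alpha,b)=\E\bigl[F(\alpha(B)+b)-F(\alpha(B))\bigr]+\Pb(\alpha+b).
\]
It satisfies $H(\alpha,0)=\Pb(\alpha)$. We first record the basic properties of these functions.

\begin{lemma} \label{lem:value}
The function $\Psi$ is finite, non-negative, and non-decreasing in $\alpha$, with $\Psi(0)=0$. For every $b\ge0$,
\begin{equation} \label{eq:dp}
H(\alpha,b)-\rho F(b)=\sup_{\ell:\,\ell_1=b}V(\alpha,\ell)\le\Psi(\alpha).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:value}.
\end{proof}

In the experiment, every effort coincides with a download of the leader. A real pattern can draw effort from the device at any other time. The next lemma says that an effort spent ahead of the leader's download lowers the potential at least as much as it would if that download were due immediately.

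\begin{lemma} \label{lem:super}
If $\alpha'\le\alpha$, then for every $b\ge0$,
\[
H(\alpha,b)-H(\alpha',b)\ge\Pb(\alpha)-\Pb(\alpha').
\]
\end{lemma}
\begin{proof}
Take gap rules $\ell$ and $\ell'$ with $\ell_1=0$ and $\ell'_1=b$, and pad them with zero gaps to a common length. Their pointwise maximum $\ell\vee\ell'$ and minimum $\ell\wedge\ell'$ are gap rules with first gaps $b$ and $0$. By Eq.~\eqref{eq:dp}, it suffices to show that
\begin{equation} \label{eq:super}
V(\alpha,\ell\vee\ell')+V(\alpha',\ell\wedge\ell')\ge V(\alpha,\ell)+V(\alpha',\ell').
\end{equation}

Fix $\Pi$ and all $Z_j$. This determines which efforts succeed, whatever the gaps are. Cut the vector $(A_0,\ell_1,\dots,\ell_L)$ into blocks after each $\ell_j$ whose effort succeeds. The quantity whose expectation is $V$ equals
\[
\sum_{\text{blocks}}F(\text{sum of the block})-F(A_0)-\rho\sum_jF(\ell_j).
\]
Now replace the two vectors $(\alpha(B),\ell)$ and $(\alpha'(B),\ell')$ by their maximum $(\alpha(B),\ell\vee\ell')$ and their minimum $(\alpha'(B),\ell\wedge\ell')$. The terms that depend on one coordinate keep their total. In each block, the two sums keep their total and the larger one does not decrease. Since $F$ is convex, the total of the block terms does not decrease. Taking expectations proves Eq.~\eqref{eq:super}.
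\end{proof}

We obtain a randomized counterpart of Lemma~\ref{lem:det}.

\begin{lemma} \label{lem:account}
Let one item receive deterministic efforts at the contacts of a pattern, and let $d$ be the resulting random schedule. Let $\alpha_k$ and $\alpha_k^+$ be its profiles before and after contact $k$. For every schedule $v$,
\begin{multline*}
\E G(d)+\sum_k\bigl(\Pb(\alpha_k)-\Pb(\alpha_k^+)\bigr)\\
\le\sum_kw(\alpha_k^+)\,v_k+\rho\,G(v).
\end{multline*}
\end{lemma}
\begin{proof}
Track $H(\alpha,b)$, where $\alpha$ is the present profile and $b$ is the time left until the next download of $v$, or until $T$ if none remains. By Eq.~\eqref{eq:dp}, the initial potential is at most $\rho F(b)$. It changes in three ways.
\begin{enumerate}
\item If a time $t$ passes without a contact, $(\alpha,b)$ becomes $(\alpha+t,b-t)$. The potential drops by $\E[F(\alpha(B)+t)-F(\alpha(B))]$, the expected age cost of $d$ in that period.
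\item The effort at contact $k$ lowers the potential by at least $\Pb(\alpha_k)-\Pb(\alpha_k^+)$, by Lemma~\ref{lem:super}.
\item If $v_k=1$, then after this effort $b$ jumps from $0$ to the length $b'$ of the next interval of $v$. By Eq.~\eqref{eq:dp}, the potential rises by at most $w(\alpha_k^+)+\rho F(b')$.
\end{enumerate}
The final potential is non-negative. The initial term $F(b)$ and the terms $F(b')$ add up to $G(v)$, which proves the claim.
\end{proof}

\subsection{Randomized online scheduling algorithms} \label{sec:rand}
In both algorithms below, the efforts depend on the pattern but not on the random outcomes. Hence Lemma~\ref{lem:account} applies.

For one item, take $\beta$ with $\Gl(\beta)<\beta$, and build the index from lattice rounding with $\rho=\beta$. Alg.~\ref{alg:one} spends effort until the index falls to $\beta$ times the price.

\begin{algorithm}[t]
draw $U$ uniformly from $[0,1)$ and set $\sigma\leftarrow0$\;
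\ForEach{contact $k$, with present profile $\alpha$}{
$y\leftarrow\min\{u\ge0:w(\alpha^u)\le\beta c_k\}$\; \label{line:min}
download if $U+\mathbb{Z}$ meets $[\sigma,\sigma+y)$\;
$\sigma\leftarrow\sigma+y$ and $\alpha\leftarrow\alpha^y$\;
}
\caption{Randomized algorithm for one item.}
\label{alg:one}
\end{algorithm}

\begin{theorem} \label{thm:one}
If $\Gl(\beta)<\beta$, then Alg.~\ref{alg:one} is $\beta$-competitive. Consequently, $R_1\le\inf\{\beta:\Gl(\beta)\le\beta\}$.
\end{theorem}
\begin{proof}
We first check that the minimum in Line~\ref{line:min} exists. We have
\[
\Pb(\alpha^u)=\frac1\beta\int_u^\infty\Psi(\alpha^z)\,e^{-(z-u)/\beta}\,dz .
\]
This function of $u$ is absolutely continuous, with derivative $-w(\alpha^u)/\beta$ almost everywhere. Each $V(\alpha^u,\ell)$ is continuous in $u$, since $\alpha$ has finitely many jumps and $B$ has no atoms. Hence $\Psi(\alpha^u)$ and $w(\alpha^u)$ are lower semicontinuous, and the set in Line~\ref{line:min} is closed. It contains $u=1$, because $B\le1$ gives $\Psi(\alpha^1)=\Psi(0)=0$.

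Thus $y\le1$, and the algorithm downloads with probability $y$. Since $\beta c_k<w(\alpha^u)$ for $u<y$, its expected payment is at most
\[
\frac1\beta\int_0^yw(\alpha^u)\,du=\Pb(\alpha)-\Pb(\alpha^y).
\]
Also $w(\alpha^y)\le\beta c_k$. Lemma~\ref{lem:account} now bounds the expected total cost by $\beta\sum_{k:v_k=1}c_k+\beta G(v)$ for every $v$. The last claim holds because $\Gl$ is non-increasing.
\end{proof}

For many items, build the index from Poisson rounding with $\beta=1$ and any $\rho>\Gp(1)$. Downloading with probability $q$ corresponds to the effort $y=-\ln(1-q)$; we write $\alpha[q]$ for $\alpha^y$. Given a distribution $P$ over the sets of finite cost, let $q_i$ be the probability that the set contains $i$, and put
\begin{equation} \label{eq:program}
\Phi_k(P)=\sum_{i=1}^N\int_0^{q_i}w\bigl(\alpha_i[q]\bigr)\,dq-\E_{S\sim P}\,c_k(S),
\end{equation}
where $\alpha_i$ is the present profile of item $i$. Alg.~\ref{alg:many} maximizes this function.

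\begin{algorithm}[t]
\ForEach{contact $k$}{
choose a distribution $P$ that maximizes $\Phi_k(P)$\;
download a set drawn from $P$ with fresh randomness\;
$\alpha_i\leftarrow\alpha_i[q_i]$ for every item $i$\;
}
\caption{Randomized algorithm for many items.}
\label{alg:many}
\end{algorithm}

\begin{theorem} \label{thm:many}
If $\rho>\Gp(1)$, then Alg.~\ref{alg:many} is $\rho$-competitive for every $N$. More precisely, for every schedule $\pi'=(S'_k)$, its expected total cost is at most $\sum_kc_k(S'_k)+\rho\sum_iG_i(\pi')$.
\end{theorem}
\begin{proof}
Under Poisson rounding, $B$ is exponential and independent of $\Pi\cap[0,\infty)$. The law of $\alpha[q](B)$ is the mixture of the point mass at zero and the law of $\alpha(B)$, with weights $q$ and $1-q$. So $V(\alpha[q],\ell)$ is affine in $q$. Therefore $\Psi(\alpha[q])$ is finite, convex, and lower semicontinuous on $[0,1]$, and hence continuous. So is
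\[
\Pb(\alpha[q])=\int_0^1\Psi\bigl(\alpha[q+(1-q)u]\bigr)\,du .
\]
It follows that the integrands in Eq.~\eqref{eq:program} are continuous and that a maximizer $P$ exists.

We may assume that $\pi'$ has finite cost. Let $v_i$ indicate whether $i\in S'_k$. The derivative of $\Phi_k$ at $P$, in the direction of the point mass at $S'_k$, is not positive. That is,
\begin{equation} \label{eq:foc}
\E_{S\sim P}\,c_k(S)\le c_k(S'_k)+\sum_iw(\alpha_i[q_i])\,(q_i-v_i).
\end{equation}

Next, split $\Pb(\alpha)=\int_0^1\Psi(\alpha[u])\,du$ at $u=q$. The monotonicity of $\Psi$ gives $\Pb(\alpha)\ge q\Psi(\alpha[q])+(1-q)\Pb(\alpha[q])$, or equivalently
\[
q\,w(\alpha[q])\le\Pb(\alpha)-\Pb(\alpha[q]).
\]
Insert this into Eq.~\eqref{eq:foc}, sum over $k$, and apply Lemma~\ref{lem:account} to every item.
\end{proof}

\subsection{Optimality of the algorithms} \label{sec:lower}
The next two theorems complete the proof of Theorem~\ref{thm:main}.

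\begin{theorem} \label{thm:lb-one}
If a deterministic algorithm for one item is $\beta$-competitive, then $\Gd(\beta)\le\beta$. If a randomized one is $\beta$-competitive, then $\Gl(\beta)\le\beta$.
\end{theorem}
\begin{proof}
The pattern consists of auctions with descending prices. In the randomized case, each auction stops when the expected number of purchases reaches an exponential level of mean $\beta$. The algorithm then pays about $\beta$ times the final price on average, and it ages at least as badly as the follower. Appendix~\ref{app:one} gives the proof.
\end{proof}

\begin{theorem} \label{thm:lb-many}
We have $D_\infty\ge\Gd(1)$ and $R_\infty\ge\Gp(1)$. This holds even if all downloading costs are $0$ or $\infty$, and the running time and contact times are known in advance.
\end{theorem}
\begin{proof}
In the randomized case, the device repeatedly chooses among APs that hold random sets of items. The rest of the pattern is tailored to one of these APs, which the device cannot identify. Appendix~\ref{app:many} gives the proof.
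\end{proof}

\section{Case studies}
We first determine which age costs can be scheduled with a bounded loss.

\begin{theorem} \label{thm:dichotomy}
If $F$ is doubling, then $D_1$, $R_1$, $D_\infty$, and $R_\infty$ are finite. Otherwise all four are infinite. In the latter case, for every integer $m\ge1$ there is a $c$ such that every randomized algorithm has ratio at least $m/6$, even for one item whose contacts all have the known price $c$.
\end{theorem}
\begin{proof}
If $F$ is doubling, Lemma~\ref{lem:doubling} with $\epsilon=1/2$ shows that $W=F$ satisfies Eq.~\eqref{eq:W} with $\beta=1$ and $\rho=2K_{1/2}$. So $D_\infty$, the largest of the four ratios, is finite.

Otherwise, choose $a>0$ with $F(2a)\ge m^mF(a)$ and put $b=a/m$. Some $x\in\{a,a+b,\dots,2a-b\}$ satisfies $F(x+b)\ge mF(x)$. Let $c=F(x)$. For $1\le j\le m$, pattern $j$ has contacts at $b,2b,\dots,jb$ and running time $jb+x$. Downloading only at its last contact costs at most $3c$.

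The probability $q_j$ that the algorithm downloads at time $jb$ is the same in patterns $j,\dots,m$. If every $q_j$ is at least $1/2$, pattern $m$ costs at least $mc/2$ in expectation. If some $q_j$ is less than $1/2$, pattern $j$ costs at least $F(x+b)/2\ge mc/2$ in expectation.
\end{proof}

\begin{remark}
The argument also applies to the slot-by-slot cost of \cite{tseng}. Take $f(a)=2^a-1$, $b=\lceil\log_2m\rceil+1$, and $c=2^{mb}$. Let pattern $j$ have ON slots $b,\dots,jb$ and length $jb+mb-1$. The offline cost is at most $3c$, while skipping the last ON slot costs at least $mc$. Along these values of $c$, every ratio that is uniform in the running time is therefore $\Omega(\log c/\log\log c)$.
\end{remark}

We next evaluate the ratios for power costs. Let
\[
\omega=\exp\Bigl(-\int_0^1\ln\ln(1+1/\lambda)\,d\lambda\Bigr)\approx0.815 .
\]

\begin{theorem} \label{thm:power}
Let $f(a)=a^{p-1}$ with $p>1$.
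\begin{enumerate}
\item $D_1=2^p-1$ and $D_\infty=(2^{1/p}-1)^{-p}$.
\item $R_1^{1/p}\to2$ as $p\to\infty$.
\item For integer $p$, we have $R_\infty\le p^p/\prod_{m=1}^p\ln(1+p/m)$. Moreover, $R_\infty^{1/p}/p\to\omega$ as $p\to\infty$ through the integers.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:power}.
\end{proof}

\begin{remark}
For one item, randomization does not change the exponential rate of the ratio. For many items it does: since $D_\infty^{1/p}/p\to1/\ln2$, the gain $(D_\infty/R_\infty)^{1/p}$ tends to $1/(\omega\ln2)\approx1.77$ along the integers. For $f(a)=a^2$, Appendix~\ref{app:power} gives $R_\infty<21.81$, whereas $D_\infty\approx56.95$. It also gives an explicit optimal deterministic rule for one item: download at age $a$ when the price is at most $(1-2^{1-p})F(a)$.
\end{remark}

\section{Extensions}
This section relaxes several features of the model.

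\subsection{Heterogeneous items}
Suppose that item $i$ has its own age cost function $f_i$. Lemmas~\ref{lem:det} and \ref{lem:account} are applied to each item separately, so each item can use the index built from $f_i$. Alg.~\ref{alg:det} and Alg.~\ref{alg:many} then achieve the largest of the ratios that they achieve for the individual functions. Positive weights on the items have no effect on this guarantee.

\subsection{Imperfect channel estimation}
Suppose that a contact offers finitely many options, including idling. Each option has a known cost and a known probability of delivering each item. The outcome is drawn afresh at each contact, and it may be correlated across items. Run Alg.~\ref{alg:many} with $P$ ranging over distributions on options, and let $q_i$ be the overall delivery probability. The algorithm uses no acknowledgments.

Theorem~\ref{thm:many} remains valid in expectation against any scheduler that knows the whole pattern and sees the outcomes of its own earlier attempts. Indeed, Eq.~\eqref{eq:foc} holds for every option, with $v_i$ replaced by its delivery probability. The indices are deterministic, so these probabilities can be replaced in expectation by the actual deliveries. Finally, Lemma~\ref{lem:account} holds for every realized delivery sequence. Reliable downloads are a special case, so the optimal randomized ratio over all $N$ is still $\Gp(1)$.

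\subsection{Slotted time and lookahead} \label{sec:slots}
Restricting the contacts to distinct slot boundaries, with the same cost $J$, can only help the device. Conversely, once its parameters are fixed, each proof in Appendices~\ref{app:one} and \ref{app:many} uses finitely many patterns. Each proof also tolerates a vanishing additive error in the competitive inequality.

Order all contacts that occur in these patterns by time, breaking ties by stage and then by position within the stage. Put service contacts after the other contacts at the same instant, and running times last. Move these instants to distinct slot boundaries, keeping their order. The device learns nothing new. As the slot length tends to zero, the displacements can tend to zero, and so does the change in the cost of any schedule. Hence the four slotted ratios converge to those of Theorem~\ref{thm:main}.

For $f(a)=a^{p-1}$, multiplying time by $\lambda$ and prices by $\lambda^p$ preserves all ratios. Theorem~\ref{thm:power} therefore holds with unit slots. It also holds if the device can preview the pattern for any fixed duration, because we can stretch the above instants to be farther apart than that duration.

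\section{Conclusion}
We characterized the loss that a mobile device suffers from not knowing its future connectivity, for a general non-decreasing age cost and observed, arbitrarily varying downloading costs. For one item and in the worst case over the number of items, the deterministic and randomized losses are given by single-item extremal problems, and index algorithms approach them. The loss is bounded exactly for doubling age costs. It remains open to find the exact ratio for a fixed number $N\ge2$ of items, and to evaluate the randomized index efficiently.

\appendices

\section{Proof of Lemma~\ref{lem:value}} \label{app:value}
Each $A_j$ is non-decreasing in $A_0$, and $F(a+b)-F(a)$ is non-decreasing in $a$. So $V(\alpha,\ell)$ and $\Psi(\alpha)$ are non-decreasing in $\alpha$. The zero rule gives $\Psi\ge0$, and $\rho>\Gamma(\beta)$ gives $\Psi(0)=0$.

To see that $\Psi$ is finite, first take the rule $\ell_1=\ell_2=a$. The first effort fails with a positive probability that does not depend on $a$, and then the follower pays $F(2a)$. The leader pays $2F(a)$. Since $\Gamma(\beta)$ is finite, $F$ is doubling.

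Choose $\epsilon\in(0,1]$ with $(1+\epsilon)\Gamma(\beta)\le\rho$. For any rule, let $X$ be the time of the follower's first success, or $\tau_L$ if there is none. Starting from $A_0$ instead of zero replaces the cost $F(X)$ by
\[
F(A_0+X)-F(A_0)\le(1+\epsilon)F(X)+K_\epsilon F(A_0),
\]
and it changes nothing else. Hence $\Psi(\alpha)\le K_\epsilon F(\max\alpha)$.

It remains to prove the equality in Eq.~\eqref{eq:dp}. A first gap $b$ contributes $\E[F(\alpha(B)+b)-F(\alpha(B))]-\rho F(b)$ to $V$. Given $Z_1=z$, the remainder is an experiment started from the profile $(\alpha+b)^{\beta z}$ and driven by $\Pi-\beta z$, which has the law of $\Pi$. Its value is at most $\psi(z)=\Psi((\alpha+b)^{\beta z})$, and $\E\psi(Z_1)=\Pb(\alpha+b)$. So the supremum is at most $H(\alpha,b)-\rho F(b)$.

For the reverse inequality, fix an integer $m$ and let $z'=\lceil mz\rceil/m$. If $z\le m$, continue with a rule that is within $1/m$ of optimal for the profile $(\alpha+b)^{\beta z'}$. Otherwise, continue with the zero rule. Only finitely many continuations are used, so this defines a gap rule. By the monotonicity of $V$, the remainder has value at least $\psi(z')-1/m$ when $z\le m$. The function $\psi$ is bounded and monotone, so $\psi(z')\to\psi(z)$ for almost every $z$ as $m\to\infty$. Bounded convergence completes the proof.

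\section{Proof of Theorem~\ref{thm:lb-one}} \label{app:one}
Fix a large price $Q$ and an integer $M$, and let $\delta=Q/M$. An \textit{auction} is a sequence of contacts at one instant, with prices $Q-r\delta$ for $r=0,1,\dots,M$. It may be stopped after any offer.

\subsection{Deterministic algorithms}
Fix a chain with $x_L>0$, and take $Q>\beta F(x_L)$. At each time $x_j$, $1\le j\le L$, run an auction. Stop it just before the first offer that the algorithm would accept, or run it to the end if there is no such offer. The algorithm rejects each opening offer. Otherwise, on the pattern with no further contacts and $T=x_L$, it would pay more than $\beta$ times the cost of never downloading. Let $p_j\ge0$ be the last price shown in auction $j$.

Consider the pattern made of the first $j$ auctions, followed by the offer that would be accepted if there is one, with $T=x_j$. The algorithm pays at least $F(x_j)+p_j-\delta$. Buying the last offer of each earlier auction has total cost
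\[
O_j=\sum_{i<j}p_i+\sum_{i\le j}F(x_i-x_{i-1}).
\]
Therefore $u_j=\beta O_j-F(x_j)+\delta$ satisfies $u_j\ge p_j\ge0$. Put $z_j=\beta F(x_j-x_{j-1})-F(x_j)+F(x_{j-1})$. Then $u_1=z_1+\delta$ and
\[
u_{j+1}=u_j+\beta p_j+z_{j+1}\le(1+\beta)u_j+z_{j+1}.
\]
It follows that $0\le(1+\beta)^{-L}u_L\le\delta+\sum_j(1+\beta)^{-j}z_j$. Letting $\delta\to0$ shows that the ratio in Eq.~\eqref{eq:gd} is at most $\beta$.

\subsection{Randomized algorithms}
Let $\xi_j=e^{-Z_j}$, which is uniform on $(0,1)$. Call a gap rule \textit{finite} if it depends on only finitely many binary digits of the $\xi_j$. Finite rules suffice in the definitions of $\Gl$ and $\Gp$. Indeed, replace each $\ell_j$ by its conditional expectation given the first $m$ digits of $\xi_1,\dots,\xi_{j-1}$. These functions converge to $\ell_j$ boundedly and almost surely, so $C$ and $C^*$ converge.

Fix a finite rule $\ell$, and let $\overline T$ be the largest value of $\tau_L$. We build a random pattern with an auction at each of $\tau_1,\dots,\tau_{L-1}$ and with $T=\tau_L$. Given the pattern before auction $j$, let $n_r$ be the expected number of downloads that the algorithm makes at offers $0,\dots,r$ of this auction, and let $n_{-1}=0$. Comparing with never downloading, as above, gives $n_0\le\epsilon$, where $\epsilon=\beta F(\overline T)/Q$. Let $Y_j=\beta Z_j$. The auction stops after offer $r$, chosen as follows.
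\begin{enumerate}
\item If $Y_j\le n_0$, then $r=0$.
\item If $n_s<Y_j\le n_{s+1}$ for some $0\le s<M$, then $r$ is drawn from $\{s,s+1\}$ so that $n_r$ has mean $Y_j$.
\item If $Y_j>n_M$, then $r=M$.
\end{enumerate}
The pattern depends on the algorithm's probabilities but not on its random choices. The offline schedule buys the last offer of every auction. Its expected age cost is $C^*(\ell)$. Let $E^*$ be its expected payment, which is finite.

We first compare the payments. Define $\phi(y)=Q-r\delta$ for $n_{r-1}<y\le n_r$, and $\phi(y)=0$ for $y>n_M$. If the auction stops after offer $r$, the algorithm pays $\int_0^{n_r}\phi$ in expectation. In each of the three cases, the mean of this amount given $Y_j$ is at least $\int_0^{Y_j}\phi$, and the last price is at most $\phi(Y_j)+\delta$. The variable $Y_j$ is independent of the earlier pattern, so given that pattern,
\[
\E\int_0^{Y_j}\phi=\int_0^\infty\phi(y)e^{-y/\beta}\,dy=\beta\,\E\phi(Y_j).
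\]
The algorithm's expected payment is thus at least $\beta(E^*-L\delta)$.

We next compare the age costs. Let $Y'_j$ be the value of $n_r$ at which auction $j$ stops. Given the pattern, the union bound shows that the algorithm skips auctions $i,\dots,j-1$ with probability at least $(1-Y'_i-\cdots-Y'_{j-1})^+$. Given all the $Z$'s, each $Y'_j$ has mean at most $Y_j+\epsilon$. By Jensen's inequality, the skipping probability given the $Z$'s is at least
\[
(1-Y_i-\cdots-Y_{j-1})^+-L\epsilon .
\]
The first term is the skipping probability of the lattice follower. The coefficients in Eq.~\eqref{eq:queue} are bounded, non-negative functions of the $Z$'s. So the algorithm's expected age cost is at least $C(\ell)-O(\epsilon)$, where the implied constant depends only on $\ell$ and $f$.

Averaging the competitive inequality over the pattern gives
\[
C(\ell)-O(\epsilon)+\beta(E^*-L\delta)\le\beta\bigl(C^*(\ell)+E^*\bigr).
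\]
Cancel $\beta E^*$, let $M\to\infty$, and then let $Q\to\infty$. We obtain $C(\ell)\le\beta C^*(\ell)$.

\section{Proof of Theorem~\ref{thm:lb-many}} \label{app:many}
In both constructions, an item \textit{retires} once it has played its part. Fix $\eta>0$. We place a \textit{service contact} at every multiple of $\eta$ and at every possible retirement time, after the other contacts at that instant. It allows any set of retired items, and no other item, to be downloaded for free. An offline schedule that uses all service contacts pays at most $NTf(\eta)$ for the periods after retirement. Recall that $f(\eta)\to0$ as $\eta\to0$.

\subsection{Deterministic algorithms}
Fix a chain with $x_L>0$, and let $T=x_L$ and $N=2^{L-1}$. All items start \textit{live}. At time $x_j$, $1\le j<L$, a contact pairs up the live items and allows at most one item of each pair to be downloaded, for free. In each pair, one item that the algorithm did not download stays live, and the other retires.

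During $(x_{j-1},x_j)$ there are $2^{L-j}$ live items, and the algorithm has never downloaded any of them. Its cost is at least $\sum_j2^{L-j}(F(x_j)-F(x_{j-1}))$. The offline schedule downloads, at each $x_j$, the items that stay live. Its cost is at most $\sum_j2^{L-j}F(x_j-x_{j-1})+NTf(\eta)$. Letting $\eta\to0$ and taking the supremum over chains proves $D_\infty\ge\Gd(1)$.

\subsection{Randomized algorithms}
With $\beta=1$, the efforts of the Poisson follower fail independently with probabilities $\xi_j=e^{-Z_j}$. Fix a finite rule $\ell$, as defined in Appendix~\ref{app:one}. Let $M$ be a power of two so large that $\ell$ is a function of the variables $\widehat\xi_j=\lfloor M\xi_j\rfloor/M$. Let $C_M$ be the follower's expected cost when the failure probabilities are $\widehat\xi_j$ instead of $\xi_j$. By Eq.~\eqref{eq:queue}, $C_M\to C(\ell)$ as $M\to\infty$.

Let $T$ be the largest value of $\tau_L$. For each $j<L$ and each possible value $\tau$ of $\tau_j$, place $M$ contacts $(\tau,j,r)$, $r=1,\dots,M$, at time $\tau$. Order them lexicographically, and let $n'$ be their total number.

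Each item runs its own copy of the experiment. It is \textit{waiting} at contact $(\tau,j,r)$ if the offline schedule has downloaded it exactly $j-1$ times and its value of $\tau_j$ is $\tau$. The contact offers $K$ APs. Each AP holds each waiting item independently with probability $1/(M-r+1)$. The device may download, for free, any subset of the items held by one AP.

The offline schedule picks a uniformly random \textit{secret} AP at each such contact and downloads all of its items. For each of these items we set $\widehat\xi_j=(M-r)/M$, which determines its next gap. A waiting item is downloaded at exactly one value of $r$, and that value is uniform on $\{1,\dots,M\}$ given the past. So the $\widehat\xi_j$ have the required joint law. The item retires at its time $\tau_L$. This random pattern does not depend on the algorithm, and the expected offline cost is at most $N(C^*(\ell)+Tf(\eta))$.

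Now consider an online algorithm. At each of the $n'$ contacts, associate with it an AP that holds the set it downloads. The secret AP of a contact affects only later contacts. So the two APs differ at all $n'$ contacts with probability at least $1-n'/K$.

Generate the holdings from independent uniform variables, one for each item, contact, and AP. Fix two deterministic sequences of APs that differ at every contact. Use the first as the secret sequence, and download everything held along the second. For one item, condition on its variables along the first sequence. If it waits through $r$ contacts in stage $j$, the second sequence misses it with probability
\[
\prod_{s=1}^r\Bigl(1-\frac1{M-s+1}\Bigr)=\frac{M-r}M=\widehat\xi_j ,
\]
independently over $j$. Hence the age costs of the items up to retirement are independent and bounded, with mean $C_M$.

There are at most $K^{2n'}$ pairs of sequences, a number that does not depend on $N$. The expected maximum, over these pairs, of the deviation of the total from $NC_M$ is therefore $O(\sqrt N)$. Downloading fewer items cannot lower an age. So the expected cost of the algorithm is at least
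\[
N(1-n'/K)\,C_M-O(\sqrt N).
\]
Let $N\to\infty$, then $K\to\infty$, then $M\to\infty$ and $\eta\to0$. This gives $R_\infty\ge C(\ell)/C^*(\ell)$ for every finite rule with $C^*(\ell)>0$.

\section{Proof of Theorem~\ref{thm:power}} \label{app:power}
Scaling $f$ does not change the ratios, so we take $F(a)=a^p$.

\subsection{Deterministic ratios}
Let $\sigma=(1+\beta)^{1/p}-1$, so that $0<\sigma\le\beta$. By convexity,
\[
(a+b)^p\le(1+\sigma)^{p-1}\bigl(a^p+\sigma^{1-p}b^p\bigr).
\]
Put $\kappa=(\beta/\sigma-1)/(1+\beta)\ge0$. Then
\[
(1+\kappa)(1+\sigma)^{p-1}=\beta/\sigma=1+(1+\beta)\kappa .
\]
Thus $W=\kappa F$ satisfies Eq.~\eqref{eq:W} with $\rho=\beta\sigma^{-p}$, and Remark~\ref{rem:certificate} gives $\Gd(\beta)\le\beta\sigma^{-p}$.

Conversely, take $x_j=(1+\sigma)^j$ for $j\ge1$. For $j\ge2$, the $j$-th terms of the numerator and denominator of Eq.~\eqref{eq:gd} are $\beta/(1+\beta)$ and $\sigma^p/(1+\beta)$. Letting $L\to\infty$ shows that $\Gd(\beta)=\beta\sigma^{-p}$.

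The case $\beta=1$ gives $D_\infty$. The inequality $\Gd(\beta)\le\beta$ holds exactly when $\beta\ge2^p-1$, which gives $D_1$. At that value, $\kappa=1-2^{1-p}$.

\subsection{Randomized ratio for one item}
We have $R_1\le D_1<2^p$. Suppose that $R_1<b^p$ for some fixed $b>1$ and arbitrarily large $p$. For these $p$, Theorem~\ref{thm:lb-one} gives $\Gl(\beta)\le\beta$ with $\beta=b^p$.

Fix $L$, and call an effort \textit{small} if it is less than $1/(2L)$. This has probability $q\ge1/(4L\beta)$. Let $\ell_j=q^{-(j-1)/p}$ if all earlier efforts are small, and $\ell_j=0$ otherwise. Then $C^*(\ell)=L$. If the first $L-1$ efforts are small, they all fail with probability at least $1/2$. Hence
\[
C(\ell)\ge\frac12\Bigl(\sum_{i=0}^{L-1}q^{i/p}\Bigr)^p .
\]
Taking $p$-th roots in $C(\ell)\le Lb^p$ and letting $p\to\infty$ gives $\sum_{i=0}^{L-1}b^{-i}\le b$. This holds for every $L$, so $b\ge2$.

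\subsection{Upper bound for many items}
We use Finner's generalization of H\"older's inequality \cite{finner}. Let $g_1,g_2,\ldots$ be finitely many non-negative functions of independent random variables, and let $p_s\ge1$. Suppose that, for each variable, the sum of $1/p_s$ over the functions that depend on it is at most one. Then $\E\prod_sg_s\le\prod_s\|g_s\|_{p_s}$.

Let $h(\lambda)=\lambda\ln(1+1/\lambda)$, which increases on $(0,1]$. For $\xi$ uniform on $(0,1)$, we have $\|\xi\|_{1/\lambda}=e^{-h(\lambda)}$. Write $h_m=h(m/p)$.

Let $p$ be an integer. Expanding the $p$-th power of each interval between the follower's downloads gives
\[
C(\ell)=\sum_{\mathbf{j}\in\{1,\dots,L\}^p}\E\Bigl[\ell_{j_1}\cdots\ell_{j_p}\prod_{\min\mathbf{j}\le i<\max\mathbf{j}}\xi_i\Bigr].
\]
Let $m(i)$ be the number of entries of $\mathbf{j}$ that are at most $i$. At most $p-m(i)$ of the factors $\ell_{j_r}$ depend on $\xi_i$. Apply Finner's inequality with exponent $p$ for each $\ell_{j_r}$ and exponent $p/m(i)$ for the factor $\xi_i$. Then apply the inequality of arithmetic and geometric means. The term of $\mathbf{j}$ is at most
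\[
\chi(\mathbf{j})\cdot\frac1p\sum_{r=1}^p\E\ell_{j_r}^p,
\quad\text{where}\quad
\chi(\mathbf{j})=\prod_{\min\mathbf{j}\le i<\max\mathbf{j}}e^{-h_{m(i)}} .
\]
The function $\chi$ is symmetric and invariant under translation. So $C(\ell)\le\Lambda_pC^*(\ell)$, where $\Lambda_p$ is the sum of $\chi$ over all $\mathbf{j}\in\mathbb{Z}^p$ with $j_1=0$.

Group these tuples by the cumulative multiplicities $0=m_0<m_1<\cdots<m_s=p$ of their distinct entries, taken in increasing order. There are $p!/\prod_u(m_u-m_{u-1})!$ ways to assign the coordinates. Summing over the distance between the $u$-th distinct entry and the next gives a factor $1/(e^{h_{m_u}}-1)$. Since $e^{h_p}-1=1$, we get $\Lambda_p=p!\,z_p$, where
\[
z_0=1,\qquad z_m=\frac1{e^{h_m}-1}\sum_{d=1}^m\frac{z_{m-d}}{d!}.
\]
For $p=3$ this gives $R_\infty\le\Lambda_3<21.81$.

We claim that $z_m\le1/(h_1\cdots h_m)$. Since $h$ increases, the induction hypothesis gives $z_{m-d}\le h_m^d/(h_1\cdots h_m)$. The claim follows from $\sum_{d\ge1}h_m^d/d!=e^{h_m}-1$. Therefore
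\[
R_\infty\le\frac{p!}{h_1\cdots h_p}=\frac{p^p}{\prod_{m=1}^p\ln(1+p/m)} .
\]
The function $\ln\ln(1+1/\lambda)$ is monotone and integrable on $(0,1]$, so its Riemann sums at the points $m/p$ converge to its integral. Hence $\limsup R_\infty^{1/p}/p\le\omega$.

\subsection{Lower bound for many items}
Take positive weights $b_1,\dots,b_L$ with sum one, and let $\lambda_i=b_1+\cdots+b_i$. Define
\[
g_i=(1+1/\lambda_i)\,\xi_i^{1/\lambda_i},\qquad \ell_j=\prod_{i<j}g_i^{1/p}.
\]
Since $\E g_i=1$, we have $C^*(\ell)=L$. Keep only the event that the first $L-1$ efforts fail, and use $\sum_j\ell_j\ge\prod_j(\ell_j/b_j)^{b_j}$. This gives
\begin{align*}
C(\ell)&\ge\prod_jb_j^{-pb_j}\prod_{i<L}\E\bigl[\xi_i\,g_i^{1-\lambda_i}\bigr]\\
&=\prod_jb_j^{-pb_j}\prod_{i<L}e^{-h(\lambda_i)} .
\end{align*}

Fix an integer $s$. For $u=1,\dots,s$ in turn, use $L_u=\lceil p/(s\,h(u/s))\rceil$ weights, each equal to $1/(sL_u)$. Then $L=O(p)$ as $p\to\infty$, and
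\begin{gather*}
\sum_ih(\lambda_i)\le\sum_uL_u\,h(u/s)\le p+s,\\
-\sum_jb_j\ln b_j\ge\ln p-\frac1s\sum_u\ln h(u/s).
\end{gather*}
Consequently,
\[
\liminf_{p\to\infty}\,\ln\frac{R_\infty^{1/p}}p\ge-1-\frac1s\sum_{u=1}^s\ln h(u/s).
\]
As $s\to\infty$, the right-hand side tends to $-1-\int_0^1\ln h(\lambda)\,d\lambda=\ln\omega$.

\end{document}
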